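\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,natbib}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\F}{\mathcal{F}}
\newcommand{\as}{\xrightarrow{\text{a.s.}}}

\begin{document}

\title{A Short Proof of Consistency under Feasible Invertibility Conditions
for Observation-Driven Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Blasques, Gorgi, Koopman and Wintenberger showed that the maximum
likelihood estimator of an observation-driven model is strongly consistent when
it is computed over the parameters that satisfy an empirical invertibility
condition. We give a short, self-contained proof under their conditions, for
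correctly specified and for misspecified models. Wald's argument with shrinking
balls is applied to the constraint as well as to the likelihood. The filter then
has to be controlled on only one small ball at a time, where a single scalar
series is enough. We use no uniform ergodic theorem and no theorem on stochastic
recurrence equations.

\medskip\noindent\textit{Key words:} invertibility, Lyapunov condition,
observation-driven models, strong consistency, Wald's method.
\end{abstract}

\section{Introduction}

In an observation-driven model, in the sense of \cite{cox}, the conditional
distribution of a time series depends on a parameter that is updated from past
observations. The likelihood is computed by running this recursion, the filter,
from an arbitrary starting value. The theory of the maximum likelihood (ML)
estimator therefore relies on invertibility, the property that the filter
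forgets where it started.

\cite{SM} derived invertibility from a Lyapunov condition through the theorem of
\cite{Bougerol}. That condition involves the unknown law of the data.
\cite{Win} proposed, for the EGARCH(1,1) model, to impose its sample version as
a constraint on the estimator. \cite{BGKW}, henceforth BGKW, proved that the
constrained estimator is strongly consistent for a general class of models. This
is their main result, stated as Theorem 4.2 under correct specification and as
Theorem 4.3 under misspecification. All our references to BGKW are to the arXiv
version.

We give a simpler proof of both theorems. The proof in BGKW, the only earlier
one that we know in this generality, is global. It encloses the random parameter
region in a deterministic compact set, by the uniform ergodic theorem of
\cite{Rao}. It then proves invertibility on that whole set, by Bougerol's
theorem in a space of functions, and finally runs a consistency argument there.
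We show directly that each wrong parameter value has a neighbourhood that the
estimator visits finitely often. The only limit theorems needed are the scalar
ergodic theorem, monotone convergence and the Borel--Cantelli lemma. Theorem 4.1
of BGKW, on a fixed region, follows in a few more lines.

The ingredients are classical, and our contribution is the local argument that
combines them. Shrinking balls go back to \cite{Wald} and \cite{Pfanzagl}.
\citet[Theorem 2]{Win} applied them to the Lipschitz coefficient of the filter,
and BGKW use them for that coefficient and for the likelihood. Replacing uniform
laws of large numbers by one-sided bounds is the theme of the epi-convergence
approach of \cite{Hess} and \cite{CHS}; see \cite{RW} for constrained
estimators. Our construction of the stationary filter is the backward iteration
of \cite{Letac}, \cite{Elton} and \cite{Bougerol}, surveyed by \cite{DF}.
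Backward limits also underlie the consistency theorems of \cite{DDM} and
\cite{DRS}. Both concern a fixed region. The first assumes uniform convergence
of the filter, and the second assumes a deterministic contraction rate.

Section \ref{sec2} explains the idea. Section \ref{sec3} sets up the model and
states a local invertibility result, and Section \ref{sec4} states the
consistency theorems. Section \ref{sec5} gives two examples on the role of the
state space, and Section \ref{sec6} sums up. Complete proofs are in the
Appendix.

\section{Motivation}
\label{sec2}

Let $\Lambda_t(\theta)$ be the Lipschitz coefficient of the update at time $t$.
In the Beta-$t$-GARCH model, the leading example of BGKW, it equals
\[
\Lambda_t(\theta)=\beta+(\alpha+\gamma 1_{\{y_t\le0\}})
\frac{(v+1)y_t^4}{\big((v-2)\bar\omega+y_t^2\big)^2},
\qquad \bar\omega=\frac{\omega}{1-\beta}.
\]
The sign of $E\log\Lambda_0(\theta)$ is unknown, so one maximizes the average
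log-likelihood subject to $n^{-1}\sum_{t=1}^n\log\Lambda_t(\theta)\le-\delta$.

Both the objective and the constraint are sample averages, and they can be
treated alike. Take a wrong parameter value $\theta$. If
$E\log\Lambda_0(\theta)\ge0$, a small ball around $\theta$ eventually violates
the constraint, whatever the filter does there. If $E\log\Lambda_0(\theta)<0$,
the filter contracts on a small ball around $\theta$, and the likelihood on that
ball is eventually too low. Either way the estimator leaves the ball for good.
One finite cover then gives consistency.

We thus need no uniform convergence of the empirical constraint, no continuity
of $\theta\mapsto E\log\Lambda_0(\theta)$, and no global invertibility result.
We also compare two filtered paths only when they have the same value of
$\theta$. This removes the two-parameter Lipschitz coefficient that BGKW
introduce for state spaces that depend on $\theta$, such as
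$[\bar\omega,\infty)$ in the model above.

\section{Local invertibility of observation-driven filters}
\label{sec3}

Throughout, $\{y_t\}_{t\in\mathbb Z}$ is stationary and ergodic. We write
$y^{t-1}=(y_{t-1},y_{t-2},\dots)$ and $Y_t^k=(y_t,\dots,y_{t-k})$, and
$p^o(\cdot|y^{t-1})$ is the true conditional density of $y_t$. The model is
\begin{equation}\label{model}
y_t|f_t\sim p(y_t|f_t,\theta),\qquad f_{t+1}=\phi(f_t,Y_t^k,\theta),
\end{equation}
with $\theta$ in a compact set $\bar\Theta\subset\mathbb R^p$ and $f_t$ in a set
$\F_\theta\subseteq\mathbb R$ that $\phi(\cdot,Y_t^k,\theta)$ maps into itself.
For $K\subseteq\bar\Theta$, put $\F_K=\bigcup_{\theta\in K}\F_\theta$ and
$\|g\|_K=\sup_{\theta\in K}|g(\theta)|$. The functions $\phi$ and $p$ are
jointly continuous for $f\in\F_{\bar\Theta}$ and $\theta\in\bar\Theta$, and
$\phi$ has a derivative $\dot\phi$ with respect to $f$. A \emph{ball} around
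$\theta$ is a set $\{\theta'\in\bar\Theta:|\theta'-\theta|\le r\}$ with $r>0$.
In particular, $\bar\Theta$ is a ball around each of its points.

We spell out three conventions that the proofs in BGKW use tacitly. The density
$p$ is positive, so that differences of log-likelihoods are defined. Each
$\F_\theta$ is closed, so that limits of the filter stay in it. The sets
$\F_\theta$, and $\F_K$ for a ball $K$, are intervals, so that the mean value
theorem applies on them.

An \emph{initialization} is a continuous function $\hat f_0$ on $\bar\Theta$
with $\hat f_0(\theta)\in\F_\theta$, as in equation (5) of BGKW. The filter
started from it at time $s\in\mathbb Z$ is
\[
f_s^s=\hat f_0,\qquad
f_{t+1}^s(\theta)=\phi\big(f_t^s(\theta),Y_t^k,\theta\big),\quad t\ge s.
\]
The filter used in estimation is $\hat f_t=f_t^0$. We set
\[
\Lambda_t(\theta)=\sup_{f\in\F_\theta}|\dot\phi(f,Y_t^k,\theta)|,
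\qquad \lambda(\theta)=E\log\Lambda_0(\theta),
\]
and consider the two moment conditions of BGKW on a compact set $K$:
\begin{enumerate}
\item[(i)] $E\log^+\|\phi(\bar f,Y_0^k,\cdot)\|_K<\infty$ for some
$\bar f\in\F_K$.
\item[(ii)] $E\log^+D_0<\infty$, where
$D_t=\sup_{\theta\in K}\sup_{f\in\F_K}|\dot\phi(f,Y_t^k,\theta)|$.
\end{enumerate}

\begin{proposition}\label{prop}
Let $B\subseteq K$ be balls such that (i) and (ii) hold on $K$ and
$E\log\|\Lambda_0\|_B<0$. Then, almost surely, the limits
$\tilde f_t=\lim_{s\to-\infty}f_t^s$ exist uniformly on $B$, and
\[
\|\hat f_t-\tilde f_t\|_B=O(\rho^t),\qquad t\to\infty,
\]
for a constant $\rho\in(0,1)$. For each $\theta\in B$, the sequence
$\{\tilde f_t(\theta)\}$ is the unique stationary $\F_\theta$-valued solution of
the recursion in (\ref{model}).
\end{proposition}

\begin{remark}\label{rem}
By its construction, $\tilde f_t$ is continuous on $B$ and is a fixed measurable
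function of $y^{t-1}$. By uniqueness, it does not depend on $\hat f_0$. Correct
specification at $\theta_0$ means that
$p^o(\cdot|y^{t-1})=p(\cdot|f_t^o,\theta_0)$ for a stationary solution
$\{f_t^o\}$ of the recursion at $\theta_0$. If $\theta_0\in B$, uniqueness then
gives $f_t^o=\tilde f_t(\theta_0)$ a.s.
\end{remark}

\section{Maximum likelihood estimation}
\label{sec4}

Define
\[
\hat l_t(\theta)=\log p(y_t|\hat f_t(\theta),\theta),\qquad
l_t(\theta)=\log p(y_t|\tilde f_t(\theta),\theta),
\]
together with $\hat L_n=n^{-1}\sum_{t=1}^n\hat l_t$ and
$L(\theta)=E\,l_0(\theta)$. Let
$\Theta_c=\{\theta\in\bar\Theta:\lambda(\theta)<-c\}$, so that $\Theta_0$ is the
region where the Lyapunov condition holds. The proofs begin by showing that
Proposition \ref{prop} applies around every point of $\Theta_0$, so $l_t$ is
defined there. We keep the labels of the conditions and the theorem numbers of
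BGKW. Each theorem holds for every choice of maximizers.

\subsection{ML on a fixed parameter region}

For a compact set $\Theta$, the conditions are as follows.
\begin{description}
\item[C1:] The model is correctly specified at some $\theta_0\in\Theta$, and
$E|l_0(\theta_0)|<\infty$.
\item[C2:] If $\theta\in\Theta$ and $l_0(\theta)=l_0(\theta_0)$ a.s., then
$\theta=\theta_0$.
\item[C3:] On $\Theta$, (i) and (ii) hold, $\log\Lambda_0$ is a.s.\ continuous,
and $\lambda<0$.
\item[C4:] Almost surely,
$\|\hat l_t-l_t\|_\Theta\le\eta_t\|\hat f_t-\tilde f_t\|_\Theta$ for all large
$t$, where $\{\eta_t\}$ is stationary and $E\log^+|\eta_0|<\infty$.
\item[C5:] $E\|l_0\vee0\|_\Theta<\infty$.
\end{description}

\begin{theorem}\label{th1}
Take $\bar\Theta=\Theta$ and let
$\hat\theta_n\in\argmax_{\theta\in\Theta}\hat L_n(\theta)$. Under
\textbf{C1}--\textbf{C5}, $\hat\theta_n\as\theta_0$ for every initialization.
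\end{theorem}

Condition \textbf{C5} is one-sided and allows $L(\theta)=-\infty$. The
requirement $\lambda<0$ in \textbf{C3} is the one that cannot be checked, and we
now replace it by its sample version.

\subsection{ML on an estimated parameter region}

Fix $\delta>0$ and define
\[
\hat\Theta_n=\Big\{\theta\in\bar\Theta:
\frac1n\sum_{t=1}^n\log\Lambda_t(\theta)\le-\delta\Big\},
\qquad
\check\theta_n\in\argmax_{\theta\in\hat\Theta_n}\hat L_n(\theta).
\]
The proof shows that, almost surely, maximizers exist for all large $n$. For a
correctly specified model we assume the following.
\begin{description}
\item[A1:] The model is correctly specified at some $\theta_0\in\Theta_\delta$,
and $E|l_0(\theta_0)|<\infty$.
\item[A2:] The function $\log\Lambda_0$ is a.s.\ continuous on $\bar\Theta$ with
$E\|\log\Lambda_0\|_{\bar\Theta}<\infty$, and (i) and (ii) hold on every compact
subset of $\Theta_0$.
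\item[A3:] \textbf{C2}, \textbf{C4} and \textbf{C5} hold on every compact subset
of $\Theta_0$.
\end{description}

\begin{theorem}\label{th2}
Under \textbf{A1}--\textbf{A3}, $\check\theta_n\as\theta_0$ for every
initialization.
\end{theorem}

Under misspecification, the target is described by the average
Kullback--Leibler divergence
\[
KL(\theta)=E\int\log\frac{p^o(x|y^{-1})}{p(x|\tilde f_0(\theta),\theta)}\,
p^o(x|y^{-1})\,dx,\qquad\theta\in\Theta_0,
\]
and the conditions become the following.
\begin{description}
\item[M1:] $E|\log p^o(y_0|y^{-1})|<\infty$.
\item[M2:] Some $\theta^*\in\Theta_\delta$ satisfies $L(\theta^*)>L(\theta)$ for
all $\theta\in\Theta_0\setminus\{\theta^*\}$.
\item[M3:] \textbf{A2} holds, and \textbf{C4} and \textbf{C5} hold on every
compact subset of $\Theta_0$.
\end{description}

\begin{theorem}\label{th3}
Under \textbf{M1}--\textbf{M3}, $KL$ is well defined on $\Theta_0$ and has
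$\theta^*$ as its unique minimizer. Moreover, $\check\theta_n\as\theta^*$ for
every initialization.
\end{theorem}

Theorems \ref{th2} and \ref{th3} have a single proof, which does not pass
through Theorem \ref{th1}.

\section{Some examples}
\label{sec5}

The two examples concern state spaces that depend on $\theta$. Neither is used
in the proofs.

\subsection{Comparing paths at the same parameter value}

Let $\bar\Theta=[0,1]$, $\F_0=[0,\infty)$ and $\F_\theta=[0,1/\theta]$ for
$\theta>0$. Put $\phi(f,y,\theta)=\int_0^f\psi(\theta u)\,du$, where $\psi$ is
continuous and nondecreasing, equal to $1/2$ on $[0,1]$ and to $2$ on
$[2,\infty)$. Then $\phi(f,y,\theta)=f/2$ on $\F_\theta$. Hence
$\Lambda_t\equiv1/2$, and Proposition \ref{prop} applies. However,
\[
\sup_{\theta\in B}\sup_{f\in\F_B}|\dot\phi(f,y,\theta)|=2
\]
for every ball $B$ around $0$. The proof of Proposition 3.1 in BGKW needs this
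supremum to tend to $\Lambda_0(0)$ as $B$ shrinks, and infers this from the
continuity of $\Lambda_0$. The example shows that the inference can fail. Our
proof has no such step.

\subsection{The range of the initialization}

The theorem statements in BGKW write
$\hat f_0\in\mathbb C(\bar\Theta,\F_{\bar\Theta})$. This must be read together
with their standing requirement $\hat f_0(\theta)\in\F_\theta$, without which
consistency fails. Let the $y_t$ be i.i.d.\ $N(0,1)$, let $p(\cdot|f,\theta)$ be
the $N(f,1)$ density, and take $\bar\Theta=\{0,1\}$, $\delta=1/2$ and
\[
\F_0=[0,\tfrac12],\quad\phi(f,y,0)=\tfrac12f^2,\qquad
\F_1=[0,2],\quad\phi(f,y,1)=\tfrac12(1+f).
\]
Then $\Lambda_t\equiv1/2$, $\hat\Theta_n=\bar\Theta$ and
$\tilde f_t(\theta)=\theta$. Conditions \textbf{A1}--\textbf{A3} hold with
$\theta_0=0$ and $\eta_t=|y_t|+2$. The starting value $\hat f_0\equiv2$ lies in
$\F_{\bar\Theta}$ but not in $\F_0$. It gives $\hat f_t(0)=2$ and
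$\hat f_t(1)\to1$, so that $\hat L_n(1)-\hat L_n(0)\as3/2$ and
$\check\theta_n\as1\ne\theta_0$.

\section{Conclusion}
\label{sec6}

Consistency on an estimated invertibility region can be proved one ball at a
time. The same monotone convergence lemma, applied to $\log\Lambda_0$, to
$-\log\Lambda_0$ and to $l_0$, provides the contraction, excludes the parameters
that fail the Lyapunov condition, and excludes those with a lower expected
log-likelihood. The only estimate needed for the filter is a telescoping sum.

\appendix
\section*{Appendix}

We use Birkhoff's ergodic theorem in the following form. If $X_t$ is a fixed
measurable function of $(y_t,y_{t-1},\dots)$ with $EX_0^+<\infty$, then
$n^{-1}\sum_{t=1}^nX_t$ and $n^{-1}\sum_{t=1}^nX_{-t}$ converge a.s.\ to
$EX_0\in[-\infty,\infty)$. The case $EX_0=-\infty$ follows from the integrable
case by truncation. We also need two elementary lemmas. The first is Wald's, and
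the second is a form of Lemma 2.1 of \cite{SM}.

\begin{lemma}\label{ball}
Let $g$ be a random function with values in $[-\infty,\infty)$, a.s.\ continuous
on a ball $K$ around $\theta$, with $E\sup_Kg^+<\infty$. If $Eg(\theta)<c$, then
$E\sup_Bg<c$ for every small enough ball $B$ around $\theta$.
\end{lemma}

\begin{proof}
As the radius decreases to $0$, $\sup_Bg$ decreases to $g(\theta)$ and stays
below the integrable variable $\sup_Kg^+$. Apply monotone convergence.
\end{proof}

\begin{lemma}\label{series}
If $\xi_1,\xi_2,\dots$ are identically distributed, $E\log^+|\xi_1|<\infty$ and
$0<\rho<1$, then $\sum_m|\xi_m|\rho^m<\infty$ a.s.
\end{lemma}

\begin{proof}
Take $\epsilon>0$ with $e^\epsilon\rho<1$. Since
$\sum_{m\ge1}P(|\xi_m|>e^{\epsilon m})\le\epsilon^{-1}E\log^+|\xi_1|$, the
Borel--Cantelli lemma gives $|\xi_m|\le e^{\epsilon m}$ for all large $m$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
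Put $a_t=\|\Lambda_t\|_B$ and $b_t=\|f_{t+1}^t-\hat f_0\|_B$. The mean value
theorem gives
\[
b_t\le\|\phi(\bar f,Y_t^k,\cdot)\|_K+D_t\|\hat f_0-\bar f\|_K+\|\hat f_0\|_K,
\]
so $E\log^+b_0<\infty$ by (i) and (ii). Also $E\log^+a_0<\infty$, as
$a_0\le D_0$. Choose $\rho\in(0,1)$ with $E\log a_0<\log\rho$. By the ergodic
theorem, $a_0\cdots a_{m-1}$ and $a_{-m}\cdots a_{-1}$ are a.s.\ $O(\rho^m)$.

The filters started at times $s$ and $s+1$ are at distance $b_s$ at time $s+1$.
For each $\theta\in B$, both stay in $\F_\theta$, where the update at time $j$
is $a_j$-Lipschitz. Hence, with empty products equal to one,
\begin{equation}\label{tele}
\|f_t^s-f_t^{s+1}\|_B\le b_s\,a_{s+1}\cdots a_{t-1},\qquad s<t.
\end{equation}
By Lemma \ref{series}, $S=\sum_{s<0}b_s\,a_{s+1}\cdots a_{-1}$ is a.s.\ finite.
Thus $f_t^s$ converges uniformly on $B$ as $s\to-\infty$, for $t=0$ and, by
stationarity, for every $t$. For $t\ge0$, summing (\ref{tele}) over $s<0$ gives
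\[
\|\hat f_t-\tilde f_t\|_B\le S\,a_0\cdots a_{t-1}=O(\rho^t).
\]

The sequence $\{\tilde f_t(\theta)\}$ is stationary by construction. It lies in
the closed set $\F_\theta$, and it solves the recursion because $\phi$ is
continuous. Any stationary $\F_\theta$-valued solution $\{x_t\}$ satisfies
\[
|x_t-f_t^s(\theta)|\le|x_s-\hat f_0(\theta)|\,a_s\cdots a_{t-1}.
\]
As $s\to-\infty$, the first factor has a fixed law and
$a_s\cdots a_{t-1}\to0$ a.s. So the bound tends to $0$ in probability, and
$x_t=\tilde f_t(\theta)$ a.s.
\end{proof}

\begin{proof}[Proof of Theorems \ref{th2} and \ref{th3}]
In the case of Theorem \ref{th2}, write $\theta^*=\theta_0$.

\medskip\noindent\emph{(S1) The likelihood near a point $\theta\in\Theta_0$.}
By \textbf{A2} and Lemma \ref{ball} with $g=\log\Lambda_0$ and $c=0$, some ball
$B$ around $\theta$ has $E\log\|\Lambda_0\|_B<0$. Then $B\subseteq\Theta_0$, so
(i), (ii), \textbf{C4} and \textbf{C5} hold on $B$. Proposition \ref{prop} with
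$K=B$ and \textbf{C4} give $\|\hat l_t-l_t\|_B=O(|\eta_t|\rho^t)$. Each of these
norms is finite by continuity, so their sum is a.s.\ finite by Lemma
\ref{series}. By \textbf{C5} and the ergodic theorem, for each ball
$U\subseteq B$ we therefore have, almost surely,
\begin{equation}\label{lik}
\hat L_n(\theta)\to L(\theta),\qquad
\limsup_{n\to\infty}\,\sup_U\hat L_n
\le\lim_{n\to\infty}\frac1n\sum_{t=1}^n\sup_Ul_t=E\sup_Ul_0.
\end{equation}

\medskip\noindent\emph{(S2) $L(\theta)<L(\theta^*)$ for all
$\theta\in\Theta_0\setminus\{\theta^*\}$.}
For Theorem \ref{th3} this is \textbf{M2}. In that case the integral in $KL$ is
the conditional expectation of $\log p^o(y_0|y^{-1})-l_0(\theta)$ given
$y^{-1}$. This variable has an integrable negative part by \textbf{M1} and
\textbf{C5}. Hence $KL(\theta)=E\log p^o(y_0|y^{-1})-L(\theta)$, which proves
the assertions about $KL$.

For Theorem \ref{th2}, Remark \ref{rem} shows that
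\[
R:=e^{l_0(\theta)-l_0(\theta_0)}
=\frac{p(y_0|\tilde f_0(\theta),\theta)}{p^o(y_0|y^{-1})},
\]
and conditioning on $y^{-1}$ gives $ER\le1$. We have $\log R\le R-1$, and by
\textbf{C2} the inequality is strict with positive probability. As $L(\theta_0)$
is finite, $L(\theta)-L(\theta_0)=E\log R<0$.

\medskip\noindent\emph{(S3) Around each $\theta\ne\theta^*$ there is a ball $U$
such that, almost surely, $\check\theta_n\notin U$ for all large $n$.}
Since $\lambda(\theta^*)<-\delta$, the ergodic theorem gives
$\theta^*\in\hat\Theta_n$ for all large $n$. For these $n$, the continuous
function $\hat L_n$ attains its maximum on the nonempty compact set
$\hat\Theta_n$, and by (\ref{lik}) at $\theta^*$,
\begin{equation}\label{low}
\hat L_n(\check\theta_n)\ge\hat L_n(\theta^*)\as L(\theta^*).
\end{equation}

If $\lambda(\theta)<0$, then (S2) and Lemma \ref{ball} with $g=l_0$ and
$c=L(\theta^*)$ give a ball $U\subseteq B$ around $\theta$ with
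$E\sup_Ul_0<L(\theta^*)$. By (\ref{lik}) and (\ref{low}), eventually
$\check\theta_n\notin U$.

If $\lambda(\theta)\ge0$, then \textbf{A2} and Lemma \ref{ball} with
$g=-\log\Lambda_0$ and $c=\delta$ give a ball $U$ around $\theta$ such that
\[
\inf_U\frac1n\sum_{t=1}^n\log\Lambda_t
\ge\frac1n\sum_{t=1}^n\inf_U\log\Lambda_t
\as E\inf_U\log\Lambda_0>-\delta.
\]
So eventually $U$ is disjoint from $\hat\Theta_n$, and again
$\check\theta_n\notin U$.

\medskip\noindent\emph{(S4) Consistency.}
For each integer $j\ge1$, the compact set
$\{\theta\in\bar\Theta:|\theta-\theta^*|\ge1/j\}$ is covered by finitely many of
the balls in (S3), which are not random. Hence, almost surely,
$|\check\theta_n-\theta^*|<1/j$ for all large $n$. Intersecting these events
over $j$ gives $\check\theta_n\as\theta^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Here $\Theta_0=\Theta$, and \textbf{C4} is assumed only for the whole set. By
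\textbf{C3}, Lemma \ref{ball} and compactness, $\Theta$ is covered by finitely
many balls $B$ with $E\log\|\Lambda_0\|_B<0$. Apply Proposition \ref{prop} to
each of them with $K=\Theta$. Then $\tilde f_t$ is continuous on $\Theta$, and
$\|\hat f_t-\tilde f_t\|_\Theta=O(\rho^t)$ a.s.\ for some $\rho<1$. The argument
of (S1) now gives (\ref{lik}) with $B=\Theta$. Steps (S2)--(S4) apply with
$\hat\Theta_n$ replaced by $\Theta$, which always contains $\theta_0$, and the
case $\lambda(\theta)\ge0$ does not occur.
\end{proof}

\end{document}
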